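# Where Polyak's Momentum Starts to Hurt: Sharp Asymptotic Best-Iterate Bounds in Deterministic Non-Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study deterministic momentum methods with constant parameters on $L$-smooth non-convex functions with initial gap $\Delta$, in unrestricted dimension. Our measure is the coefficient of $L\Delta/T$, as $T\to\infty$, in the worst-case best-iterate squared gradient norm under the best step size. For gradient descent (GD) this coefficient is $3\sqrt3/4$. A recent paper proves that for heavy ball (HB) it is at least $1/(4(1-\beta))$ when $\beta\ge5/6$. We determine how far both the range and the constant can be improved.

First, there is a threshold $\beta_c\in(1/30,1/20)$ such that HB is strictly worse than GD for every $\beta>\beta_c$ and strictly *better* for every $0<\beta<\beta_c$. Second, the HB coefficient is $2(\sqrt2-1)/(1-\beta)+O(1)$ as $\beta\to1$. We also answer that paper's question about Nesterov's method, whose coefficient is $(\sqrt5-2+o(1))/(1-\beta)$ as $\beta\to1$. Nesterov's correction therefore keeps the large-momentum penalty but divides it by about $3.51$.

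## 1 Introduction

GD finds approximate stationary points of smooth non-convex functions at the optimal rate (Carmon et al., 2020). A worst-case comparison with the momentum methods of Polyak (1964) and Nesterov (1983) is therefore a comparison of constants.

Anonymous (2026) makes this comparison for several methods with Polyak's momentum. Under the best-iterate criterion, their Theorem 4.4 shows that tuned HB loses to GD for $\beta\ge5/6$, by a factor of order at least $(1-\beta)^{-1}$. Their computations for $T\le30$ report that the worst case increases with $\beta$, which suggests that any positive momentum hurts. They leave Nesterov's accelerated gradient method (NAG) open.

This raises three questions. Does the separation hold for all $\beta>0$? What is the true size of the penalty? Does NAG pay it too? We answer them by reducing long runs to stationary sequences and constructing a sequence that is extremal for tuned HB at small momentum and asymptotically extremal at large momentum.

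### 1.1 Summary of Our Contributions

All results concern exact gradients, constant parameters and the best-iterate criterion. In comparisons, $T\to\infty$ with $\beta$ fixed.

- In Section 4.1, we prove an explicit lower bound for HB at every $\beta\in[0,1)$, uniformly over the step size. In fixed dimension $d$ it holds up to an error $O_\beta(1/d)$.
- In Sections 4.2 and 4.3, we show that this bound is exact for $\beta\le\beta_c$ and asymptotically exact as $\beta\to1$. The separation from GD thus extends from $\beta\ge5/6$ to $\beta>\beta_c\approx0.040$, and it reverses for $0<\beta<\beta_c$.
- In Section 5, we find the sharp large-momentum constant of NAG. Its lower bound already holds in dimension four.

### 1.2 Related Work

Abbaszadehpeivasti et al. (2022) obtained the constant $3\sqrt3/4$ for GD, and Rotaru et al. (2024) gave tight bounds for all step sizes in $(0,2/L)$. Das Gupta et al. (2024, Section 6.2) numerically optimized general fixed-step methods over short horizons and found improvements on GD. The observation that past gradients can help in this setting is theirs. We prove a gain in the leading constant for ordinary HB and identify the values of $\beta$ for which it occurs.

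For strongly convex functions, Goujaud et al. (2025) use cycles to rule out acceleration of HB, and Hernanz (2026) determines its optimal rate constant. Pasechnyuk-Vilensky & Takáč (2026) describe worst cases in that setting by mixtures of rotating sequences. Our stationary sequences are a non-convex counterpart in which the function value drifts downward.

We borrow three devices from Anonymous (2026): the pairing form of the interpolation conditions, an extra coordinate that repairs the initialization, and a helix, which we adapt to NAG. Our HB instance is different. It escapes a sequence of saddles in separate coordinates, a pattern reminiscent of Du et al. (2017). The geometric weights in our HB upper bound form a multiplier of the type introduced by Zames & Falb (1968) and used in optimization by Lessard et al. (2016).

## 2 Preliminaries

**Notation.** Norms are Euclidean or Hilbert norms. We write $\varepsilon:=1-\beta$ and $[a]_+:=\max\{a,0\}$.

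### 2.1 Problem Settings

Let $\mathcal F^d$ be the class of functions $f:\mathbb R^d\to\mathbb R$ with $1$-Lipschitz gradient and $f(0)-\inf f\le1$. For general $L$ and $\Delta$, replace $\eta$ by $\eta L$ and multiply squared gradient norms by $L\Delta$.

### 2.2 Algorithms

Fix $\beta\in[0,1)$ and $\eta>0$. Starting from $x_0=0$ and $m_{-1}=0$, set $g_t=\nabla f(x_t)$ and $m_t=\beta m_{t-1}+g_t$. The updates are

$$\text{HB: }\ x_{t+1}=x_t-\eta m_t,\qquad\qquad \text{NAG: }\ x_{t+1}=x_t-\eta(g_t+\beta m_t).$$

For NAG, the $x_t$ are the points at which gradients are evaluated. Both methods reduce to GD when $\beta=0$.

### 2.3 Worst-Case Performance

For the method under discussion, define

$$P_T^d(\beta,\eta):=\sup_{f\in\mathcal F^d}\ \min_{0\le t<T}\|\nabla f(x_t)\|^2,\qquad P_T:=\sup_dP_T^d.$$

Let $\underline c(\beta)$ and $\overline c(\beta)$ be the lower and upper limits of $T\inf_{\eta>0}P_T(\beta,\eta)$ as $T\to\infty$.

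## 3 Momentum Dependence in Existing Bounds

For GD, both limits equal

$$c_{\rm GD}:=\frac{3\sqrt3}{4}=1.299038\ldots,$$

attained at $\eta=2/\sqrt3$ (Abbaszadehpeivasti et al., 2022; Rotaru et al., 2024). For HB, the bound we sharpen is the following.

**Proposition 3.1** (Anonymous, 2026, Theorem 4.4). *For HB with $\beta\in[5/6,1)$ and $d\ge4$,*

$$\liminf_{T\to\infty}\,T\inf_{\eta>0}P_T^d(\beta,\eta)\ge\frac1{4(1-\beta)}.$$

## 4 GD vs HB

### 4.1 Lower Bound for HB

For $0<\eta<2(1+\beta)$, let $z>1$ be the larger root of $z^2-(1+\beta+\eta)z+\beta=0$. The other root is $q:=\beta/z$, and $\eta=(z-1)(1-q)$. Define

$$\Gamma(\beta,\eta):=\frac{z^2}{z^2-1}+\frac1{2(1-\beta)}\left[\frac{(z-2+\beta)^2}{\eta}+\frac{(z-2-\beta)^2}{2+2\beta-\eta}\right],\tag{1}$$

and let $\Gamma_\star(\beta)$ be its infimum over this range of $\eta$.

**Theorem 4.1.** *For every $\beta\in[0,1)$ there is $C_\beta<\infty$ such that, for all $d\ge7$, HB satisfies*

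$$\liminf_{T\to\infty}\,T\inf_{\eta>0}P_T^d(\beta,\eta)\ge\Gamma_\star(\beta)-\frac{C_\beta}{d}.$$

*Moreover,*

$$\underline c(\beta)\ge\Gamma_\star(\beta)\ge\frac{\sqrt{8\beta}-1-\beta}{1-\beta}.$$

The proof is in Appendix B.2. To interpret (1), let HB leave the top of the parabola $-y^2/2$ and land exactly on $y=1$. From then on, let it run on $(y-2)^2/2-1$. The function value drops by $1$ in total, and the squared gradients sum to $\Gamma$.

We place delayed copies of this motion in orthogonal coordinates, which makes the gradient norm constant in time. One copy may swing back across $y=1$, so it need not come from a $1$-smooth function. We show that the copies together always satisfy the interpolation conditions.

### 4.2 Upper Bound for HB

With $\Gamma=\Gamma(\beta,\eta)$, set

$$\kappa:=\frac{\eta\varepsilon}4+\frac\beta\Gamma,\qquad M:=(1-q)(1+\beta z),\qquad \lambda:=\frac{\kappa}{M}\bigl(2(1-q)^2-1\bigr)-\frac14.$$

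**Theorem 4.2.** *Let $\beta\in[0,1)$ and $0<\eta<2(1-\beta)$. For HB, the limit $c(\beta,\eta):=\lim_{T\to\infty}TP_T(\beta,\eta)$ exists and satisfies*

$$\frac1\Gamma-[-\lambda]_+\frac{\eta^2}{\varepsilon^2}\ \le\ \frac1{c(\beta,\eta)}\ \le\ \frac1\Gamma.$$

*In particular, $c(\beta,\eta)=\Gamma$ whenever $\lambda\ge0$.*

The proof is in Appendix B.3. For $\beta=0$ and $1\le\eta<2$, the theorem recovers the known GD coefficient $4/(\eta(4-\eta^2))$.

### 4.3 The Threshold and the Large-Momentum Constant

**Corollary 4.3.** *There is $\beta_c\in(1/30,1/20)$ such that HB satisfies $\underline c(\beta)=\overline c(\beta)=\Gamma_\star(\beta)$ on $[0,\beta_c]$, with $\Gamma_\star(\beta_c)=c_{\rm GD}$ and*

$$\overline c(\beta)<c_{\rm GD}\quad\text{for }0<\beta<\beta_c,\qquad\qquad \underline c(\beta)>c_{\rm GD}\quad\text{for }\beta_c<\beta<1.$$

Numerical evaluation of (1) gives $\beta_c\approx0.040$ and $\Gamma_\star(0.02)\approx1.29842$. The gain over GD at $\beta=0.02$ is only about $0.05\%$. It is nevertheless enough to show that the monotonicity reported by Anonymous (2026, Appendix F) for $T\le30$ fails for all sufficiently large $T$.

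**Corollary 4.4.** *As $\beta\to1$, both $\underline c(\beta)$ and $\overline c(\beta)$ for HB equal*

$$\frac{2(\sqrt2-1)}{1-\beta}+O(1).$$

*Any choice $\eta=\eta(\beta)$ that attains the leading term satisfies $\eta/(1-\beta)^2\to4+3\sqrt2$.*

Thus, for large momentum and dimension, the constant $1/4$ in Proposition 3.1 can be raised to $0.828\ldots$ and no further. The corollaries are proved in Appendices B.4 and B.5.

## 5 HB vs NAG

**Theorem 5.1.** *There are absolute constants $C,\varepsilon_0>0$ such that NAG satisfies the following whenever $0<\varepsilon\le\varepsilon_0$.*

*(a) With $\eta=(2+4/\sqrt5)\varepsilon$, for all $T\ge2$,*

$$P_T(\beta,\eta)\le\frac{\sqrt5-2+C\varepsilon}{\varepsilon\,(T-1)}.$$

*(b) For all $d\ge4$,*

$$\liminf_{T\to\infty}\,T\inf_{\eta>0}P_T^d(\beta,\eta)\ge\frac{\sqrt5-2-C\sqrt\varepsilon}{\varepsilon}.$$

The proof is in Appendix C. For $\beta$ close to $1$, tuned NAG is therefore strictly worse than GD and strictly better than tuned HB. The ratio of the HB and NAG coefficients tends to $2(\sqrt2-1)(2+\sqrt5)\approx3.51$. The two methods reach their constants at different scales, with $\eta\asymp\varepsilon^2$ for HB and $\eta\asymp\varepsilon$ for NAG.

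## 6 Discussion

**Intermediate momentum.** For a fixed $\beta\in(\beta_c,1)$, we do not claim that $\Gamma_\star(\beta)$ is the exact tuned coefficient. Lemma A.3 characterizes $c(\beta,\eta)$ for all $\eta<2(1-\beta)$, but we have not solved that variational problem in general.

**Horizon and dimension.** Our lower bounds are asymptotic in $T$ and do not cover $\beta$ varying with $T$. We have not optimized $C_\beta$, so Theorem 4.1 does not supersede Proposition 3.1 in small dimension.

## 7 Conclusion

Under the asymptotic best-iterate criterion, with exact gradients and constant parameters, Polyak's momentum beats GD precisely when $0<\beta<\beta_c$. As $\beta\to1$, both HB and NAG pay a penalty of order $(1-\beta)^{-1}$, with sharp constants $2(\sqrt2-1)$ and $\sqrt5-2$.

## A Reduction to Stationary Sequences

### A.1 Proof Sketch

We consider trajectories whose inner products are invariant under time shifts and whose function value drops by $D$ per step. If the squared gradient norm is $G$, such a trajectory gives the lower bound $G/D$ on the leading coefficient. For HB we also prove a converse, by superposing the time shifts of an arbitrary run.

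### A.2 Interpolation Conditions

For triples $(x_t,g_t,f_t)$ and indices $i<j$, define

$$N_{ij}:=\tfrac12\langle g_i+g_j,x_i-x_j\rangle,\qquad R_{ij}:=\|x_j-x_i\|^2-\|g_j-g_i\|^2,$$

$$s^-_{ij}:=\tfrac14R_{ij}+(f_i-f_j-N_{ij}),\qquad s^+_{ij}:=\tfrac14R_{ij}-(f_i-f_j-N_{ij}).$$

These slacks add when coordinates are concatenated and function values are summed.

**Proposition A.1** (Taylor et al., 2017; Drori & Shamir, 2020, Theorem 7). *Finitely many triples in $\mathbb R^d$ are samples of a $1$-smooth function if and only if all $s^\pm_{ij}\ge0$. The function can then be chosen with infimum $\min_t(f_t-\frac12\|g_t\|^2)$.*

Suppose in addition that the method generates the $x_t$ from the $g_t$. The rescaling $f\mapsto f(\sqrt\Lambda\,\cdot)/\Lambda$, with $\Lambda$ the initial gap, gives

$$P_T^d\ge\frac{\min_{t<T}\|g_t\|^2}{\max_{t<T}\bigl(f_0-f_t+\frac12\|g_t\|^2\bigr)}.\tag{2}$$

Put $A_t:=(x_{t+1}-x_t)-(g_{t+1}-g_t)$ and $B_t:=(x_{t+1}-x_t)+(g_{t+1}-g_t)$. Expanding the definitions gives

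$$s^-_{i,j+1}=s^-_{ij}+s^-_{j,j+1}+\tfrac12\Bigl\langle\sum_{t=i}^{j-1}A_t,\,B_j\Bigr\rangle,\qquad s^-_{ij}+s^+_{ij}=\tfrac12\Bigl\langle\sum_{t=i}^{j-1}A_t,\sum_{t=i}^{j-1}B_t\Bigr\rangle.$$

Induction yields the pairing form (compare Anonymous, 2026, Lemma C.4):

$$\begin{aligned}s^-_{ij}&=\phantom{-}\sum_{t=i}^{j-1}s^-_{t,t+1}+\frac12\sum_{i\le t<t'<j}\langle A_t,B_{t'}\rangle,\\ s^+_{ij}&=-\sum_{t=i}^{j-1}s^-_{t,t+1}+\frac12\sum_{i\le t'\le t<j}\langle A_t,B_{t'}\rangle.\end{aligned}\tag{3}$$

### A.3 Stationary Pairs

A *stationary pair* $(m,D)$ consists of a number $D$ and unit vectors $(m_t)_{t\in\mathbb Z}$ in a real Hilbert space such that $\rho_j:=\langle m_t,m_{t+j}\rangle$ does not depend on $t$. Set $g_t=m_t-\beta m_{t-1}$ and $f_t=-tD$, and define the increments of $x_t$ by the method. Write

$$G:=\|g_0\|^2\in[\varepsilon^2,4],\qquad N:=N_{01},\qquad r_j:=\langle A_0,B_j\rangle,\qquad s_n^\pm:=s^\pm_{0n}.$$

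Then $r_0=R_{01}$ and $s_1^-=D-N+r_0/4$, and (3) becomes

$$s_n^-=ns_1^-+\frac12\sum_{j=1}^{n-1}(n-j)r_j,\qquad s_n^+=-ns_1^-+\frac12\sum_{j=0}^{n-1}(n-j)r_{-j}.\tag{4}$$

The pair is *admissible* if $s_n^\pm\ge0$ for all $n\ge1$.

**Lemma A.2.** *Consider HB or NAG, and fix $\beta$ and $0<\eta_0\le\eta_1$. There are constants $C$ and $(C_K)_{K\ge1}$ such that, for every $\eta\in[\eta_0,\eta_1]$, every admissible pair and all integers $K,T\ge1$,*

$$P_T^{2K+5}(\beta,\eta)\ge\frac{G}{([D]_++C/K)\,T+C_K}.$$

*If the $m_t$ lie in $\mathbb R^3$, the same bound holds for $P_T^4$.*

*Proof.* **Finite dimension.** By Herglotz's theorem, $\rho_j=\int\cos(j\theta)\,d\mu(\theta)$ for a probability measure $\mu$ on $[0,\pi]$. By Carathéodory's theorem, a probability measure with at most $K+2$ atoms $\theta_l$, of masses $p_l$, has the same $\rho_1,\dots,\rho_{K+1}$.

Replace $m_t$ by $(\sqrt{p_l}\,e^{\mathrm it\theta_l})_l\in\mathbb R^{2K+4}$. This preserves $G$ and $s_n^\pm$ for $n\le K$, since these involve only $m_{-1},\dots,m_K$. If the $m_t$ lie in $\mathbb R^3$, skip this step.

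**Initialization.** Keep the indices $t\ge0$, replace $g_0$ by $m_0$, and generate the iterates from $x_0=0$ and a zero buffer. The buffers are again $m_t$, and the slacks with $i\ge1$ are unchanged.

The gradients and steps are bounded in terms of $\eta_1$. So is $|D|$, because $|D-N|\le r_0/4$. Dropping the term $\|x_j-x_i\|^2$ from $R_{ij}$ therefore gives a constant $C'\ge1$ with

$$s^\pm_{ij}\ge-C'(j-i)\qquad\text{for all }0\le i<j.$$

A slack can be negative only if $j-i>K$ or $i=0$.

**One more coordinate.** Add a coordinate with gradients $-\alpha_t$, where

$$\alpha_t=v+V\tau^t,\qquad \tau=1-\tfrac12\min\{\eta_0,1\},\qquad v^2=\frac{8C'}{\eta_0^2K},\qquad V^2=4+\frac{8C'K}{\eta_0^2},$$

and $v,V>0$. Its iterates $\xi_t$ satisfy $\xi_{t+1}-\xi_t\ge\eta_0\alpha_t\ge2(\alpha_t-\alpha_{t+1})$. Linear interpolation of the gradients thus defines a $\frac12$-smooth function $\phi$, whose values we use.

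Proposition A.1 applied to $2\phi$ shows that both slacks of this coordinate are at least $(\xi_j-\xi_i)^2/8$. This quantity is at least $C'(j-i)^2/K$, and it is at least $C'K$ when $i=0$. Hence all combined slacks are non-negative.

For either method, the steps are the convolution of $(\alpha_t)$ with a non-negative kernel of sum $\eta/\varepsilon$. By Young's inequality, for $t<T$,

$$\phi(\xi_0)-\phi(\xi_t)\le\sum_{j<T}\alpha_j(\xi_{j+1}-\xi_j)\le\frac{\eta_1}\varepsilon\sum_{j<T}\alpha_j^2\le\frac{2\eta_1}\varepsilon\Bigl(v^2T+\frac{V^2}{1-\tau^2}\Bigr).$$

The combined squared gradient norms are bounded independently of $T$. They are also at least $G$, using $V^2\ge4$ at $t=0$. Now apply (2). □

**Lemma A.3.** *For HB with $0<\eta<2\varepsilon$, every admissible pair has $D>0$, and*

$$\lim_{T\to\infty}TP_T(\beta,\eta)=\max\{G/D:(m,D)\text{ admissible}\}.$$

*Proof.* We start with the classical energy estimate (cf. Zavriev & Kostyuk, 1993). Along a run, $\sum_{t<n}\langle g_t,m_t\rangle\ge\varepsilon\sum_{t<n}\|m_t\|^2$. The descent lemma then gives

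$$f_n\le f_0-\eta(\varepsilon-\eta/2)\sum_{t<n}\|m_t\|^2.$$

Thus $f_0-1\le f_n\le f_0$ and $\sum_{t\ge0}\|m_t\|^2\le C$, uniformly over the function class. It follows that $TP_T\le4C$. Also $|f_{t+1}-f_t|=O(\|m_t\|^2+\|m_{t-1}\|^2)$, so $f_t$ has a limit $f_\infty$.

Since $TP_T$ is bounded, Lemma A.2 shows that every admissible pair has $D>0$ and $G/D\le\liminf_TTP_T$.

Let $c:=\limsup_TTP_T$, which is positive by Lemma A.4(i) below. Choose horizons and functions with $T\min_{t<T}\|g_t\|^2\to c$, and set $K=\lfloor T^{1/3}\rfloor$. Among the first $K$ disjoint blocks of $2K+1$ indices, one has $\sum\|m_t\|^2\le C/K$. Its center $k$ is $o(T)$.

Let $\tilde m_t=m_t$ for $t\ge k$ and $\tilde m_t=0$ otherwise, and put $X=\sum_t\|\tilde m_t\|^2$. The vectors $X^{-1/2}(\tilde m_{t+j})_{j\in\mathbb Z}$, together with $D=(f_k-f_\infty)/X$, form a stationary pair. It satisfies

$$|XD|\le1,\qquad XG\ge\sum_{k<t<T}\|g_t\|^2\ge c-o(1).$$

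In particular, $c/4-o(1)\le X\le C$.

Fix $n$. The quantities $XN_{0n}$ and $XR_{0n}$ of this pair are the sums over $t\in\mathbb Z$ of $N_{t,t+n}$ and $R_{t,t+n}$ computed from $\tilde m$. The terms with $t>k$ agree with the actual run. Those with $t<k-n$ vanish, and the remaining ones are $o(1)$ by the choice of block. Similarly,

$$\sum_{t>k}(f_t-f_{t+n})=\sum_{j=1}^n(f_{k+j}-f_\infty)=nXD+o(1).$$

Hence $Xs_n^\pm=\sum_{t>k}s^\pm_{t,t+n}+o(1)\ge-o(1)$.

Pass to a subsequence along which $X$, $D$ and every $\rho_j$ converge. The limit $(\rho_j)$ is positive semidefinite, so it is the correlation sequence of a stationary sequence. The limiting pair is admissible and has $G\ge c/X\ge cD$. □

### A.4 Extreme Step Sizes

Parts (i) and (ii) below adapt Propositions C.5 and C.6 of Anonymous (2026).

**Lemma A.4.** *(i) For both methods, $P_T^1\ge(\frac12+\eta T/\varepsilon)^{-1}$.*

*(ii) For both methods, if $\eta\ge4\varepsilon$, then $P_T^1\ge(\frac12+4/\varepsilon)^{-1}$.*

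*(iii) For HB, if $\eta\ge2(1+\beta)$, then $P_T^1\ge2$.*

*Proof.* Take $g_t\equiv-1$. The steps $h_t=x_{t+1}-x_t$ satisfy $(1-\beta^{t+1})\eta/\varepsilon\le h_t\le\eta/\varepsilon$. For (i), use $f_t=-x_t$ in (2).

For (ii), set $f_t-f_{t+1}=h_t-h_t^2/4$. Then $s^-_{t,t+1}=0$ and $A_t=B_t=h_t>0$, so all slacks are non-negative by (3). Since $h_t-h_t^2/4\le4-h_t\le4\beta^{t+1}$, the claim follows from (2).

For (iii), translate and run HB on $x^2/2$ from $x_{-1}=x_0=\sqrt2$. The sequence $\xi_t=(-1)^tx_t$ satisfies $\xi_{t+1}-\xi_t\ge\beta(\xi_t-\xi_{t-1})$ whenever $\xi_t\ge0$. By induction it is non-decreasing. □

## B Proofs for Section 4

Throughout this appendix, $a:=1+\beta-\eta$, $\delta:=z-2$ and $Q(w):=1-aw+\beta w^2$.

### B.1 The Hard Instance

**Lemma B.1.** *For HB with $0<\eta<2(1+\beta)$, there is an admissible pair with $D=N$, $G/D=\Gamma(\beta,\eta)$, and $r_j=0$ for all $j\le0$.*

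*Proof.* **Construction.** For $t\le0$, set $y_t=z^t$ and $e_t=-y_t$. For $t\ge0$, set $e_t=y_t-2$ and

$$y_{t+1}=y_t+\beta(y_t-y_{t-1})-\eta e_t.\tag{5}$$

The two definitions agree on $e_0=-1$. By the choice of $z$, (5) holds for every $t\in\mathbb Z$, and $y_1=z$. Thus $e_1=\delta$ and $e_{t+1}=ae_t-\beta e_{t-1}$ for $t\ge1$. Since $|a|<1+\beta$, the sequence $e_t$ decays geometrically in both directions.

Put $u_t=(y_t-y_{t+1})/\eta$, so that $u_t-\beta u_{t-1}=e_t$. With $X=\sum_tu_t^2$, define

$$m_t=X^{-1/2}(u_{t+j})_{j\in\mathbb Z}\in\ell^2(\mathbb Z),\qquad D=N.$$

**The ratio.** The trapezoid rule is exact for the derivative of a parabola. Hence

$$XN=\sum_t\tfrac12(e_t+e_{t+1})(y_t-y_{t+1})=\tfrac12+\tfrac12=1,$$

and $G/D=\sum_te_t^2$. The terms with $t\le0$ sum to $z^2/(z^2-1)$.

For $n\ge1$, we have $\sum_{t\ge n}e_tw^{t-n}=(e_n-\beta e_{n-1}w)/Q(w)$. Let $S_0$ be the sum of the squared coefficients of $1/Q$, and $S_1$ the sum of the products of adjacent coefficients. Their recurrence gives

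$$(1+\beta)S_1=aS_0,\qquad S_0-1=(a^2+\beta^2)S_0-2a\beta S_1.$$

Therefore $S_0\pm S_1=1/(\varepsilon(1+\beta\mp a))$, and

$$\sum_{t\ge n}e_t^2=\frac{(e_n-\beta e_{n-1})^2}{2\varepsilon\eta}+\frac{(e_n+\beta e_{n-1})^2}{2\varepsilon(2+2\beta-\eta)}.\tag{6}$$

Taking $n=1$ proves $G/D=\Gamma$.

**Admissibility.** Let $\hat A_t$ and $\hat B_t$ be the forward increments of $y_t-e_t$ and $y_t+e_t$. Then

$$(\hat A_t,\hat B_t)=\begin{cases}\bigl(2(z-1)z^t,\ 0\bigr),&t\le-1,\\ \bigl(0,\ 2(y_{t+1}-y_t)\bigr),&t\ge0.\end{cases}$$

Since $Xr_j=\sum_t\hat A_t\hat B_{t+j}$, we get $r_j=0$ for $j\le0$. Hence $s_1^-=0$, and every $s_n^+$ vanishes by (4).

Differencing (5) gives $\sum_{t\ge0}\hat B_tw^t=2(z-1)(1-qw)/Q(w)$. By (4),

$$\sum_{n\ge1}s_n^-w^n=\frac{2(z-1)^2w^2}{zX}\cdot\frac{1-qw}{1-w/z}\cdot\frac1{(1-w)^2Q(w)}.$$

The middle factor has non-negative coefficients because $q\le1/z$. For the last factor, write $Q(w)=(1-\zeta_1w)(1-\zeta_2w)$ with $|\zeta_i|<1$.

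If the $\zeta_i$ are real, each series $1/((1-w)(1-\zeta_iw))$ has non-negative coefficients. Otherwise $\zeta_{1,2}=\sqrt\beta e^{\pm\mathrm i\theta}$ with $0<\theta<\pi$, and

$$\frac1{(1-w)^2Q(w)}=\Bigl(\frac{1-\sqrt\beta w}{1-w}\Bigr)^2\sum_{n\ge0}\frac{(n+2)\sin\theta-\sin((n+2)\theta)}{2(1-\cos\theta)\sin\theta}\,\beta^{n/2}w^n.$$

Both factors on the right have non-negative coefficients. Thus $s_n^-\ge0$ for all $n$. □

### B.2 Proof of Theorem 4.1

Let $\eta_0=\varepsilon/\Gamma_\star(\beta)$ and $\eta_1=2(1+\beta)$. Lemma A.4(i) and (iii) handle $\eta\le\eta_0$ and $\eta\ge\eta_1$ uniformly. Between these values, apply Lemmas A.2 and B.1 with $K=\lfloor(d-5)/2\rfloor$. Using $G\ge\varepsilon^2$, we obtain

$$TP_T^d(\beta,\eta)\ge\Bigl(\frac1{\Gamma_\star(\beta)}+\frac C{K\varepsilon^2}+\frac{C_K}{T\varepsilon^2}\Bigr)^{-1},$$

uniformly in $\eta$. This proves the first claim. Letting $d\to\infty$ gives $\underline c\ge\Gamma_\star$.

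For the explicit bound, write $z=1+k\varepsilon$ with $k>0$, so that $\eta=k(k+1)\varepsilon^2/z$. The three terms of $\varepsilon\Gamma$ in (1) are at least, respectively,

$$\frac1{2k}+\frac{3\varepsilon}4,\qquad (1+k\varepsilon)\frac{(k-1)^2}{2k(k+1)},\qquad \frac{1+\beta-2k\varepsilon}4.$$

The first bound uses $(1+u)^2/(2+u)\ge\frac12+\frac34u$ with $u=k\varepsilon$, and the second is an equality. The third drops $\eta$ from the denominator and $(k\varepsilon)^2$ from the numerator. Adding them gives

$$\varepsilon\Gamma\ \ge\ \frac{\beta k^2+\varepsilon k+1}{k(k+1)}\ =\ \sqrt{8\beta}-1-\beta+\frac{\bigl((\sqrt{2\beta}-1)k-1\bigr)^2}{k(k+1)}.\tag{7}$$

□

### B.3 Proof of Theorem 4.2

Lemmas A.3 and B.1 show that the limit exists and is at least $\Gamma$. It remains to bound $D/G$ from below for an arbitrary admissible pair.

Since $s_1^-\ge0$, we have $D\ge N-r_0/4$. By (4), the sums $\Sigma_n:=\sum_{j=0}^{n-1}(n-j)r_{-j}$ are non-negative. In particular $0\le r_0\le\eta^2$, and

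$$Z:=\sum_{j\ge0}q^jr_{-j}=(1-q)^2\sum_{n\ge1}q^{n-1}\Sigma_n\ge(1-q)^2r_0.\tag{8}$$

For HB,

$$A_t=-(m_{t+1}-am_t+\beta m_{t-1}),\qquad B_t=(m_{t+1}-zm_t)-q(m_t-zm_{t-1}).$$

The series defining $Z$ therefore telescopes to $\langle A_0,m_1-zm_0\rangle$. Using $a=2(1+\beta)-z-q$, we find

$$\begin{aligned}2Z-r_0&=-\bigl\langle m_1-am_0+\beta m_{-1},\ m_1-(z-q)m_0-\beta m_{-1}\bigr\rangle\\&=2M\rho_1-\bigl(1-\beta^2+a(z-q)\bigr).\end{aligned}$$

Also $N=\frac{\eta\varepsilon}2(1+\rho_1)$ and $G=1+\beta^2-2\beta\rho_1$. So $2Z-r_0$ and $N-G/\Gamma$ are affine functions of $\rho_1$ alone, with slopes $2M$ and $2\kappa$. Both vanish for the pair of Lemma B.1. Hence every stationary pair satisfies

$$N-\frac G\Gamma=\frac\kappa M(2Z-r_0).$$

Combining this with (8) gives $D-G/\Gamma\ge\lambda r_0\ge-[-\lambda]_+\eta^2$. Divide by $G\ge\varepsilon^2$ and apply Lemma A.3. □

### B.4 Proof of Corollary 4.3

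Regard $\Gamma$ as a function of $(\beta,z)$, and define

$$\psi(z)=\frac{z^2}{z^2-1}+(z-2)^2,\qquad a_j=1+\delta\Bigl(j-\frac1z\Bigr)\quad(j=1,2,3).$$

Then $e_2=\beta a_2-\delta^2$. Formula (6) with $n=2$ gives

$$\Gamma=\psi(z)+\frac{(\beta a_1-\delta^2)^2}{2\varepsilon(1+\delta)(1-\beta/z)}+\frac{(\beta a_3-\delta^2)^2}{2\varepsilon\bigl(1-\delta+\beta(3-1/z)\bigr)}\ \ge\ \psi(z)+e_2^2.\tag{9}$$

**Localization.** We have $\psi''\ge2$ on $(1,\infty)$, and direct evaluation gives

$$\psi(2.13),\ \psi(2.19)>1.2995,\qquad 1.298406<\psi(2.16)<1.298407,\qquad|\psi'(2.16)|<0.002.$$

By convexity, $\psi>1.2995>c_{\rm GD}$ outside $I:=[2.13,2.19]$. By strong convexity, $\psi>1.2984$ everywhere.

**Small momentum.** At $\beta=0$ we have $\Gamma=4/(\eta(4-\eta^2))$, with minimum $c_{\rm GD}$ at $z_0=1+2/\sqrt3\in I$. At this point, $0.0239<\delta^2<0.024$ and $1<a_1<a_3<1.393$.

For $0<\beta\le1/30$ and $j\in\{1,3\}$, it follows that $\beta(a_j+\delta^2)<2\delta^2$, and hence $|\beta a_j-\delta^2|<\varepsilon\delta^2$. Each denominator in (9) is at least $\varepsilon^2$ times its value at $\beta=0$. Both fractions are thus strictly smaller than at $\beta=0$, so $\Gamma(\beta,z_0)<c_{\rm GD}$.

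**A single crossing.** For $z\in I$ and $\beta\ge1/30$,

$$\beta a_3\ge\beta a_1\ge(1+\delta/2)/30>\delta^2.$$

The first fraction in (9) is then strictly increasing in $\beta$. So is the second, since it is the product of $(\beta a_3-\delta^2)/(2\varepsilon)$ and the positive increasing ratio $(\beta a_3-\delta^2)/(1-\delta+\beta(3-1/z))$. Hence $\min_{z\in I}\Gamma$ is continuous and strictly increasing on $[1/30,1)$.

At $\beta=1/20$ and $z\in I$, we have $e_2\ge(1+1.5\delta)/20-\delta^2>0.028$. Thus $\Gamma>1.2984+0.028^2>c_{\rm GD}$. Together with the localization, this gives $\beta_c\in(1/30,1/20)$ such that $\Gamma_\star-c_{\rm GD}$ is negative on $(0,\beta_c)$, zero at $\beta_c$, and positive on $(\beta_c,1)$.

**Exactness.** Let $\beta\le\beta_c$. The infimum $\Gamma_\star(\beta)$ is attained at some $z\in I$, where $\Gamma<4/3$ and $\eta\le1.19<2\varepsilon$. At this point,

$$4\kappa\ge(1-q)\bigl((z-1)\varepsilon+3\beta\bigr),\qquad 2(1-q)^2-1\ge1-4q\ge1-1.88\beta.$$

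So $\lambda\ge0$ provided that

$$\bigl((z-1)\varepsilon+3\beta\bigr)(1-1.88\beta)-(1+\beta z)\ge0.$$

For $\beta\le1/20$, the left side increases with $z$. At $z=2.13$ it equals $0.13-2.3844\beta-3.5156\beta^2$, which is positive for $\beta\le1/20$.

Theorem 4.2 now gives $\overline c(\beta)\le\Gamma_\star(\beta)$. Theorem 4.1 gives $\underline c(\beta)\ge\Gamma_\star(\beta)$ for every $\beta$, which completes the proof. □

### B.5 Proof of Corollary 4.4

The lower bound follows from Theorem 4.1. For the upper bound, take $z=1+k\varepsilon$ with $k=1+\sqrt2$. Then $\eta=(4+3\sqrt2)\varepsilon^2/z<2\varepsilon$ for small $\varepsilon$, and (1) gives

$$\varepsilon\Gamma=\frac{k^2+1}{k(k+1)}+O(\varepsilon)=2(\sqrt2-1)+O(\varepsilon).$$

Here $\kappa=O(\varepsilon)$ and $M\ge(k+1)\varepsilon/z$, so $\lambda=O(1)$. Theorem 4.2 yields $1/c(\beta,\eta)=1/\Gamma+O(\varepsilon^2)$, and hence $c(\beta,\eta)=\Gamma+O(1)$.

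Finally, suppose that $\varepsilon\limsup_TTP_T(\beta,\eta(\beta))\to2(\sqrt2-1)$. Lemma A.4(iii) forces $\eta<2(1+\beta)$. By Lemmas A.2 and B.1, the last term in (7) must then tend to zero. This requires $k\to1+\sqrt2$, so $\eta/\varepsilon^2\to4+3\sqrt2$. □

## C Proof of Theorem 5.1

Write $\eta=b\varepsilon$. All implied constants in this appendix are absolute.

### C.1 Upper Bound

Take $b=2+4/\sqrt5$, so that $b-b^2/4=1/5$. Given a run of length $T$, set $g_t=0$ for $t\ge T$ and continue the recursions for $m_t$ and $x_t$.

Let $E_t=N_{t,t+1}-R_{t,t+1}/4$. Proposition A.1 gives $E_t\le f_t-f_{t+1}$ for $t\le T-2$. Completing a square gives

$$E_{T-1}\le\tfrac12\|g_{T-1}\|^2\le f_{T-1}-\inf f,$$

and $E_t\le0$ for $t\ge T$. Therefore $\sum_{t\ge0}E_t\le1$.

With all sums over $t\ge0$, define

$$X=\sum\|m_t\|^2,\qquad Y=\sum\|g_t\|^2,\qquad H=\sum\|g_{t+1}-g_t\|^2.$$

Squaring and summing $m_t-g_t=\beta m_{t-1}$ and $m_t=\beta m_{t-1}+g_t$ gives

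$$2\sum\langle g_t,m_t\rangle=(1-\beta^2)X+Y,\qquad 2\beta\sum\langle g_{t+1},m_t\rangle=(1-\beta^2)X-Y.\tag{10}$$

In particular, $(1+\beta)(Y-\varepsilon^2X)=2\beta\sum\langle g_t-g_{t+1},m_t\rangle$. By Cauchy–Schwarz,

$$Y-\varepsilon^2X\le\sqrt{HX}.\tag{11}$$

We also have $\sum\langle g_t+g_{t+1},g_t\rangle=2Y-\frac12H-\frac12\|g_0\|^2$. Substituting the NAG update and using (10),

$$\begin{aligned}\sum E_t={}&\eta Y-\frac\eta4\|g_0\|^2+\frac{1-\eta}4H+\frac{\eta\varepsilon}4\bigl[(1+\beta)^2X-Y\bigr]\\&-\frac{\eta^2}4\bigl[(1+\beta)Y+\beta(1+\beta-\beta^2)X\bigr]\\={}&\bigl(b+O(\varepsilon)\bigr)\varepsilon Y+\bigl(\tfrac15+O(\varepsilon)\bigr)\varepsilon^2X+\bigl(\tfrac14+O(\varepsilon)\bigr)H-\frac\eta4\|g_0\|^2.\end{aligned}$$

By AM–GM and (11),

$$\Bigl(\frac15+\frac\varepsilon{\sqrt5}\Bigr)\varepsilon^2X+\frac H4\ge\frac{\varepsilon}{\sqrt5}\bigl(\sqrt{HX}+\varepsilon^2X\bigr)\ge\frac{\varepsilon Y}{\sqrt5}.$$

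Since $b+1/\sqrt5=2+\sqrt5$ and $\eta/4<\varepsilon$, for small $\varepsilon$ we conclude that

$$1\ge\bigl(2+\sqrt5-O(\varepsilon)\bigr)\,\varepsilon\sum_{t=1}^{T-1}\|g_t\|^2.$$

This proves (a), because $1/(2+\sqrt5)=\sqrt5-2$.

### C.2 Lower Bound

Lemma A.4(i) and (ii) handle $\eta\le\varepsilon^2$ and $\eta\ge4\varepsilon$. For each remaining $b\in[\varepsilon,4]$, we construct an admissible pair in $\mathbb R^3$.

**The rotating block.** Take $m_t=e^{\mathrm it\theta}\in\mathbb R^2$ with $0<\theta<\pi$, and put $\sigma=2-2\cos\theta$. Direct substitution gives

$$G=\varepsilon^2+\beta\sigma,\qquad N=\eta\Bigl(1-\frac\sigma4\Bigr)(\varepsilon+\beta\sigma),\qquad r_0=\eta^2\bigl(1+\beta(1+\beta)\sigma\bigr)-\sigma G.$$

We will choose $\theta$ so that $r_0\ge0$. Give this block the decrease $N-r_0/4$ per step.

Up to a translation of $x_t$, both $x_t$ and $g_t$ are constant multiples of $e^{\mathrm it\theta}$. Hence $N_{0n}=N(n-U_n)$ and $R_{0n}=r_0F_n$, where

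$$U_n=n-\frac{\sin n\theta}{\sin\theta},\qquad F_n=\frac{\sin^2(n\theta/2)}{\sin^2(\theta/2)}.$$

The slacks are therefore

$$s_n^-=NU_n+\frac{r_0}4(F_n-n),\qquad s_n^+=-NU_n+\frac{r_0}4(F_n+n).$$

The identity $U_n=\sum_{j=0}^{n-1}\bigl(1-\cos((n-1-2j)\theta)\bigr)$ and the bound $1-\cos x\le|x|$ give $0\le U_n\le n^2\theta/2$.

Next, $F_n\ge n-n^2\theta$. This follows from $F_n\ge0$ when $n\theta\ge1$, and from $F_n=n+2\sum_{j=1}^{n-1}(n-j)\cos j\theta$ otherwise. Consequently,

$$s_n^\pm\ge-\tfrac14n^2\theta(2N+r_0).$$

**The drift.** Add a coordinate with constant buffer $\nu$ and a linear objective, where $\eta^2\nu^2=\theta(2N+r_0)$. Its slacks are $n^2\eta^2\nu^2/4$, and its decrease per step is $\eta\varepsilon\nu^2$.

All combined slacks are now non-negative. The combined squared gradient norm is at least $G$, and the decrease per step is

$$D=N-\frac{r_0}4+\frac{\theta(2N+r_0)}b.$$

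Rescaling the buffers to unit norm gives an admissible pair with the same ratio of decrease to squared gradient norm. It remains to bound $D/G$.

**Case $1\le b\le4$.** Choose $\sigma=k\varepsilon$ with $k=2/\sqrt5<1$. Then $\theta=O(\sqrt\varepsilon)$ and

$$G=k\varepsilon+O(\varepsilon^2),\qquad N=b(1+k)\varepsilon^2+O(\varepsilon^3),\qquad r_0=(b^2-k^2)\varepsilon^2+O(\varepsilon^3)>0.$$

Hence

$$\frac D{\varepsilon G}=\frac{b(1+k)-b^2/4}k+\frac k4+O(\sqrt\varepsilon)\le\frac{(1+k)^2}k+\frac k4+O(\sqrt\varepsilon)=2+\sqrt5+O(\sqrt\varepsilon).$$

**Case $\varepsilon\le b\le1$.** Choose $\sigma>0$ with $\sigma(\varepsilon^2+\beta\sigma)=\eta^2$. Then

$$\beta\sigma\le\varepsilon,\qquad N\le2\eta\varepsilon,\qquad 0\le r_0\le2\eta\varepsilon^2,\qquad G\ge\max\bigl\{\sqrt\beta\,\eta,\ 2\varepsilon\sqrt{\beta\sigma}\bigr\}.$$

Since $\theta/\sqrt\sigma=1+O(\varepsilon)$, for small $\varepsilon$ we obtain

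$$\frac D{\varepsilon G}\le\frac2{\sqrt\beta}+\frac{(2+\varepsilon)\theta}{\sqrt{\beta\sigma}}=4+O(\varepsilon)<2+\sqrt5.$$

In both cases, $[D]_+/G\le(2+\sqrt5+O(\sqrt\varepsilon))\varepsilon$, uniformly in $b$. Apply the four-dimensional form of Lemma A.2 on $[\varepsilon^2,4\varepsilon]$. Letting $T\to\infty$ and then $K\to\infty$ proves (b). □
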